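# Sampling schemes that beat the i.i.d. rate in density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well the marginal density of a stationary $\mathbb R^d$-valued process with smooth paths can be estimated from $n$ observations in $[0,T]$. If the density has smoothness $r$ and the paths have smoothness $s\ge1$, the minimax mean-square error over all sampling schemes chosen in advance is of order $T^{-2r/(2r+d-1)}+n^{-2r/(2r+d-1+1/s)}$, up to logarithms when $d=1$. For $s>1$, observations of the process are therefore worth polynomially more than independent ones. No equidistant scheme attains this rate. We find the best rate of such schemes, and it improves on the i.i.d. rate if and only if $s>r+1$. Finally, we give a procedure that needs neither $r$ nor $s$.

*Key words:* continuous time, density estimation, sampling scheme, minimax rate, aliasing, multilevel estimator, adaptive estimation.

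*MSC:* 62G07, 62C20, 62M09.

## 1 Introduction

Suppose that the marginal density $f$ of a stationary process must be estimated from at most $n$ measurements, all made before time $T$. When should they be made, and what accuracy can be reached? The usual benchmark is $n^{-2r/(2r+d)}$, the mean-square error for $n$ independent observations from a density of smoothness $r$ on $\mathbb R^d$. Sampling schemes are designed so that dependence does not spoil this rate. We show that for smooth paths one can do much better.

When the whole path is observed on $[0,T]$, Castellana and Leadbetter (1986) found that the rate $1/T$ is possible for irregular processes. Blanke and Bosq (2000) obtained a scale of minimax rates indexed by a coefficient $\gamma_0$, which is typically the sum of the Hölder exponents of the coordinates; see also Sköld and Hössjer (1999). A nondegenerate differentiable process has $\gamma_0=d$. Its rate is $\ln T/T$ if $d=1$ and $T^{-2r/(2r+d-1)}$ if $d\ge2$.

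For sampled data, Bosq (1998), Blanke and Pumo (2003) and Blanke (2006) looked for the smallest step at which the kernel estimator keeps the i.i.d. rate. With bandwidth $h$ and $\gamma_0=d$, this step is $h\ln(1/h)$ for $d=1$ and $h$ for $d\geq2$. The last of these papers, which is our starting point, also adapts to $r$ and $\gamma_0$. For diffusions, Amorino and Gloter (2022a) obtained the slower of the i.i.d. and continuous time rates. In the scalar case, Butucea and Neumann (2005) and Amorino and Gloter (2022b) proved that no estimator based on a grid improves on the i.i.d. rate. Faster rates are known under structural models such as moving averages (Schick and Wefelmeyer, 2004). To our knowledge they have not been derived from path smoothness.

The coefficient $\gamma_0$ does not distinguish a Lipschitz path from one with $s$ derivatives. We prove that $s$ governs the sampling problem: the dimension $d$ in the i.i.d. rate is replaced by $d-1+1/s$. For a very smooth real process the rate in $n$ is thus nearly parametric. We also prove that the shape of the scheme matters. For instance, if $d=1$, $r=2$ and $s=3$, no estimator on any equidistant grid does better than $n^{-4/5}$, while a deterministic scheme with several steps gives $n^{-12/13}$ up to a logarithm.

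Our estimator combines two known ideas. Interpolating a signal before computing its histogram is used in image analysis (Rajwade, Banerjee and Rangarajan, 2009). The telescoping correction that removes the interpolation bias is that of multilevel Monte Carlo (Heinrich, 2001; Giles, 2008), which Giles, Nagapetyan and Ritter (2015) applied to simulated densities. Here stationarity allows the different levels to be computed on different parts of one path. The obstruction on a grid is a form of aliasing, and its removal by irregular sampling has a classical counterpart in spectral estimation (Shapiro and Silverman, 1960).

Section 2 contains the assumptions, the minimax rate and examples. Section 3 treats equidistant schemes, and Section 4 treats unknown $r$ and $s$. All proofs are in Section 5.

## 2 Minimax rates with known $(r,s)$

### 2.1 Assumptions and Notation

Fix $x\in\mathbb R^d$, an integer $m\ge1$, real numbers $r,s\in[1,m]$ and $M\ge1$. Let $B(\rho)$ be the closed ball with centre $x$ and radius $\rho$. We write $\|\cdot\|_r$ for the Hölder norm of order $r$. It bounds the derivatives up to order $\lceil r\rceil-1$ and the Hölder constant, with exponent $r-\lceil r\rceil+1$, of the highest ones.

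Let $\{X_t,t\in\mathbb R\}$ have continuous paths. For a compact interval $I$ we measure its smoothness by
$$\Lambda(I)=|I|^{-s}\inf_{P}\ \sup_{t\in I}|X_t-P(t)|,$$
where $P$ ranges over $\mathbb R^d$-valued polynomials of degree at most $\lfloor s\rfloor$.

**Assumption 2.1 (A2.1)**

(i) $X$ is strictly stationary, with strong mixing coefficient $\alpha(u)\le Me^{-u/M}$;

(ii) on $B(1)$ the law of $X_0$ has a density $f$ with $\|f\|_r\le M$;

(iii) for all $\rho>0$, all $t,t'$ and all $I$ with $|I|\le1$,
$$E\Big[(1+\Lambda(I))^{2d+3}\,\mathbf 1\{X_t,X_{t'}\in B(\rho)\}\Big]\le M\rho^d\min\Big(1,\frac{\rho}{|t-t'|\wedge1}\Big)^d .$$

For $t=t'$ the minimum equals 1. Without the weight, (iii) is an integrated form of the usual bound on bivariate densities with $\gamma_0=d$. The weight expresses that paths have smoothness $s$, and allows unbounded derivatives.

Let $\mathcal P$ be the class of processes satisfying A2.1. Let $\mathcal P_b\subset\mathcal P$ consist of those whose paths satisfy $\|X\|_s\le M$ almost surely.

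An *$(n,T)$-scheme* is a set of at most $n$ times in $[0,T]$, deterministic or drawn independently of $X$. The kernel $K$ is of class $C^2$ and is supported in the unit ball. It has integral 1 and vanishing moments of orders $1,\dots,m$. Put $K_h=h^{-d}K(\cdot/h)$ and
$$\Psi(h)=\begin{cases}\ln(1/h)&\text{if }d=1,\\ h^{1-d}&\text{if }d\ge2,\end{cases}\qquad \psi(n,T)=T^{-\frac{2r}{2r+d-1}}+n^{-\frac{2r}{2r+d-1+1/s}}.$$
The positive constants $c,C$, and the meaning of "large enough", depend only on $d,m,r,s,M,K$.

### 2.2 Main results

A *cell* is a compact interval $J$ of length at most 1, and $J^-,J^+$ are its two halves. Let $P_J$ be the polynomial of degree at most $m$ that interpolates $X$ at $m+1$ equally spaced points of $J$, endpoints included. Set
$$N(J)=\frac1{|J|}\int_JK_h(P_J(t)-x)\,dt .$$

Given an integer $k\ge1$ and $w\in(0,1]$, put $\ell=\lceil2\log_2n\rceil$, $k_l=\lceil k2^{-l/2}\rceil$ and $w_l=w2^{-l}$. We place end to end a family $\mathcal J_0$ of $k$ cells of length $w$ and, for $l=1,\dots,\ell$, a family $\mathcal J_l$ of $k_l$ cells of length $w_{l-1}$. Our estimator is
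$$\hat f_{k,w,h}(x)=\frac1k\sum_{J\in\mathcal J_0}N(J)+\sum_{l=1}^{\ell}\frac1{k_l}\sum_{J\in\mathcal J_l}\Big(\frac{N(J^-)+N(J^+)}2-N(J)\Big).\tag{2.1}$$

The corresponding scheme $\mathcal D(k,w)$ is a succession of regular grids whose step is halved each time. It has at most $(2m+1)(4k+\ell+1)$ points and lasts at most $3kw$. It depends neither on $x$ nor on the data.

**Proposition 2.1** *Let $X\in\mathcal P$ and $1/n\le h\le1/2$. For all $k$ and $w$,*
$$|E\hat f_{k,w,h}(x)-f(x)|\le C(h^r+1/n).$$
*If moreover $w^s\le h$, then $\operatorname{Var}\hat f_{k,w,h}(x)\le C\,\Psi(h)/(kw)$.*

These are the usual bounds for a continuous record of length $kw$. They are obtained here with an average step as large as $h^{1/s}$.

**Theorem 2.1** *For $n,T$ large enough, one can choose $k,w,h$ so that $\mathcal D(k,w)$ is an $(n,T)$-scheme and*
$$\sup_{X\in\mathcal P}E\big(\hat f_{k,w,h}(x)-f(x)\big)^2\le\begin{cases}C\,\psi(n,T)&\text{if }d\ge2,\\[4pt] C\Big(\dfrac{\ln T}T+\Big(\dfrac{\ln n}n\Big)^{\frac{2r}{2r+1/s}}\Big)&\text{if }d=1.\end{cases}$$

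**Theorem 2.2** *There is $M_0=M_0(d,r,s)$ with the following property. If $M\ge M_0$ and $n,T$ are large enough, every estimator $\tilde f$ based on an $(n,T)$-scheme satisfies*
$$\sup_{X\in\mathcal P_b}E\big(\tilde f-f(x)\big)^2\ge c\,\psi(n,T).$$
*If $d=1$, the left side is also at least $c\ln T/T$.*

**Remarks**

- For $d\ge2$, the minimax rate over both classes is exactly $\psi(n,T)$. For $d=1$ a logarithmic gap remains in the term involving $n$, and we do not close it.
- For $d\ge 2$, reaching the continuous time rate takes of order $T^{1+1/(s(2r+d-1))}$ observations, and no fewer. The step $h$ of the earlier schemes corresponds to $s=1$.
- Irregular paths are known to be favourable when time is the constraint. When measurements are the constraint, regular paths are the favourable ones.

### 2.3 Examples of processes satisfying Assumption 2.1

**Example 1** Suppose that (i) and (ii) hold and that paths are bounded in $\|\cdot\|_s$. Suppose also that near $(x,x)$ the density of $(X_0,X_u)$ is at most $C(u\wedge1)^{-d}$. This follows from Assumption 2.1 of Blanke (2006) with $\gamma_0=d$. Then $\Lambda$ is bounded by Taylor's formula, and $X\in\mathcal P_b$ for $M$ large.

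**Example 2** Let $X$ be a centred stationary Gaussian process that is geometrically strongly mixing. Suppose its coordinates are independent, with nonzero spectral densities bounded by $C(1+|\lambda|)^{-2s-1}$, $s>1$. Then $X\in\mathcal P$ for $M$ large (see Section 5.7). This covers stable continuous time ARMA$(p,q)$ processes with $p-q\ge2$, for which $s=p-q-1/2$.

**Example 3** Let $r$ be an integer and let $Z$ be as in Example 2 with an exponent larger than $r+2$. Let $\Phi$ be a $C^{r+1}$ diffeomorphism of $\mathbb R^d$ with Lipschitz inverse and bounded derivatives of orders $1,\dots,r+1$. Then $\Phi(Z)\in\mathcal P$ with $s=r+1$ and $M$ large.

## 3 Equidistant sampling

We now observe $X_\delta,\dots,X_{n\delta}$. The step is free and there is no time limit. Define
$$R_n=\inf_{\delta>0}\ \inf_{\tilde f}\ \sup_{X\in\mathcal P_b}E\big(\tilde f(X_\delta,\dots,X_{n\delta})-f(x)\big)^2$$
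and
$$\kappa=\begin{cases}1&\text{if }s\le r+1,\\[2pt] (r+1)/s&\text{if }s>r+1,\ d\ge2,\\[2pt] \max\Big(\dfrac r{s-1},\dfrac{2r+1}{2s}\Big)&\text{if }s>r+1,\ d=1.\end{cases}$$

**Theorem 3.1** *If $M\ge M_0(d,r,s)$ and $n$ is large enough, then*
$$c\,n^{-\frac{2r}{2r+d-1+\kappa}}\le R_n\le C\,n^{-\frac{2r}{2r+d-1+\kappa}},$$
*with an additional factor $(\ln n)^2$ on the right when $d=1$ and $s>r+1$.*

**Remarks**

- We have $\kappa>1/s$ whenever $s>1$. Every equidistant scheme then loses a power of $n$ against Theorem 2.1.
- For $s\le r+1$ the ordinary kernel estimator is rate optimal among all procedures using a grid. For $s>r+1$ it is beaten by the first sum in (2.1).
- The upper bound holds over $\mathcal P$ as well, except possibly when $d=1$ and $s>r+1$. In that case the two terms in $\kappa$ come from slow crossings of the level $x$ and from local extrema near $x$.

## 4 Double adaptive procedure: $r$ and $s$ unknown

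By Proposition 2.1, a wrong choice of $w$ does not affect the bias bound. It affects only the variance, which can be estimated. This lets us use a selection rule in the manner of Goldenshluger and Lepski (2011).

Put $L=\ln n$ and $n_j=\lfloor\min(T,n2^{-j})/L^4\rfloor$. For each integer $j\ge0$ with $n_j\ge2$, run the scheme $\mathcal D(2^j,2^{-j})$ exactly $n_j$ times, with a pause of length $L^2$ after every run.

Consider pairs $a=(h,j)$, where $h\in[1/n,1/2]$ is a power of 2. Let $F_a$ and $\Sigma_a^2$ be the sample mean and the unbiased sample variance of the $n_j$ values of $\hat f_{2^j,2^{-j},h}(x)$. Set
$$\omega_a=\frac{L\,\Sigma_a}{\sqrt{n_j}}+\frac{L^3}{n_jh^d},\qquad \Delta_a=\max_{a'=(h',j'):\,h'\le h}\big(|F_a-F_{a'}|-\omega_a-\omega_{a'}\big)_+ .$$
Let $\hat a$ minimize $\Delta_a+\omega_a$, and let $f^*(x)$ be the projection of $F_{\hat a}$ onto $[0,L]$. Neither the scheme nor the estimator uses $r$, $s$ or $M$.

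**Theorem 4.1** *Let $r,s\in[1,m]$. For $n$ large enough and $T\ge(\ln n)^5$, the above is an $(n,T)$-scheme and*
$$\sup_{X\in\mathcal P}E\big(f^*(x)-f(x)\big)^2\le C(\ln n)^{14}\,\psi(n,T).$$

**Remarks**

- There is no separate learning period. Every observation counts against $n$ and $T$.
- We have not tried to optimize the power of the logarithm.

## 5 Proofs

We take $x=0$ throughout.

### 5.1 Two lemmas

Interpolation reproduces polynomials of degree $\lfloor s\rfloor$. Hence, for a cell $J$ of length $w$, we have $\sup_J|X-P_J|\le C_0\Lambda(J)w^s$, where $C_0\ge1$ depends only on $m$. For $h\le1/2$ put
$$e(J)=N(J)-\frac1w\int_JK_h(X_t)\,dt,\qquad W_t(J)=\frac{1+\Lambda(J)}{h^d}\,\mathbf 1\big\{|X_t|\le C_0h(1+\Lambda(J))\big\}.$$
Suppose that $w^s\le h$. When the indicator vanishes, so do $K_h(X_t)$ and $K_h(P_J(t))$. Since $K$ is bounded and Lipschitz,
$$|N(J)|\le\frac Cw\int_JW_t(J)\,dt,\qquad|e(J)|\le\frac{w^s}h\cdot\frac Cw\int_JW_t(J)\,dt.\tag{5.1}$$

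**Lemma 5.1** *For all cells $J,J'$ and all $t,t'$,*
$$EW_t(J)\le C,\qquad EW_t(J)W_{t'}(J')\le C\max(h,|t-t'|\wedge1)^{-d}.$$

*Proof.* For $i\ge0$, consider the event $2^i\le1+\max(\Lambda(J),\Lambda(J'))<2^{i+1}$. On it, the product is at most $4^{i+1}h^{-2d}\mathbf 1\{X_t,X_{t'}\in B(C_02^{i+1}h)\}$. By A2.1(iii), this event contributes at most
$$C\,4^ih^{-2d}\,2^{-(2d+3)i}\,2^{2di}h^d\min\Big(1,\frac h{|t-t'|\wedge1}\Big)^d .$$
Summing over $i$ gives the second bound. The first follows in the same way from A2.1(iii) with $t=t'$. ∎

**Lemma 5.2** *Let $J_1,\dots,J_k$ be cells of length $w$ with disjoint interiors, and let $0<\sigma\le1$. Let $Z_i$ be a function of the path on $J_i$ such that $|Z_i|\le Ch^{-d}$ and $|Z_i|\le C\sigma w^{-1}\int_{J_i}W_t(J_i)\,dt$. Then*
$$\operatorname{Var}\Big(\frac1k\sum_iZ_i\Big)\le\frac{C\sigma^2\,(\Psi(h)+\ln(1/\sigma))}{kw}.$$

*Proof.* Fix $i$ and let $a=M\ln(h^{-2d}\sigma^{-2})$. By Lemma 5.1, the cells within distance $a$ of $J_i$ contribute to $\sum_j|\operatorname{Cov}(Z_i,Z_j)|$ at most
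$$\frac{C\sigma^2}w\int_{|u|\le a+2}\max(h,|u|\wedge1)^{-d}\,du\le\frac{C\sigma^2}w\,(\Psi(h)+a).$$
For the other cells we use $|\operatorname{Cov}(Z_i,Z_j)|\le4\|Z_i\|_\infty\|Z_j\|_\infty\,\alpha(\operatorname{dist}(J_i,J_j))$. They contribute at most $Ch^{-2d}w^{-1}e^{-a/M}=C\sigma^2/w$. ∎

### 5.2 Proof of Proposition 2.1 and Theorem 2.1

By stationarity, $EN(J)$ depends only on $|J|$. The expectation of (2.1) therefore telescopes to
$$EN([0,w_\ell])=EK_h(X_0)+Ee([0,w_\ell]).$$
Taylor's formula gives $|EK_h(X_0)-f(0)|\le Ch^r$. Since $w_\ell^s/h\le1/n$, (5.1) and Lemma 5.1 bound the last term by $C/n$.

Now let $w^s\le h$. Lemma 5.2 with $\sigma=1$ bounds the variance of the first sum in (2.1) by $C\Psi(h)/(kw)$. At level $l\ge1$ the integrals along the true path cancel, so that
$$\tfrac12\big(N(J^-)+N(J^+)\big)-N(J)=\tfrac12\big(e(J^-)+e(J^+)\big)-e(J).$$
We apply Lemma 5.2 with $\sigma=2^{1-l}\ge w_{l-1}^s/h$, once to the cells and once to their halves. The standard deviation of level $l$ is then at most
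$$C2^{-l}\Big(\frac{\Psi(h)+l}{k_lw_l}\Big)^{1/2}\le C\,2^{-l/4}\sqrt l\,\Big(\frac{\Psi(h)}{kw}\Big)^{1/2}.$$
These bounds are summable, and Minkowski's inequality proves the proposition.

For the theorem, take $k=\lfloor n/(10m+5)\rfloor$ and $w=\min(h^{1/s},T/(3k))$. This gives an $(n,T)$-scheme with risk at most
$$C\Big(h^{2r}+n^{-2}+\frac{\Psi(h)}{\min(T,nh^{1/s})}\Big).$$
If $d\ge2$, choose
$$h=h_{n,T}:=\max\big(T^{-1/(2r+d-1)},\,n^{-1/(2r+d-1+1/s)}\big).$$
If $d=1$, choose $h=\max\big(T^{-1/(2r)},(\ln n/n)^{1/(2r+1/s)}\big)$. ∎

### 5.3 A family of test processes

We use the two-point bound (Tsybakov, 2009, Theorem 2.2). If the values $f(0)$ under two hypotheses differ by $D$, and the Kullback divergence between the laws of the data is at most $\mathcal K$, then every estimator has maximal risk at least $D^2e^{-\mathcal K}/16$. Constants in this subsection depend only on $d,r,s$.

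**The construction.** Let $(S_j)_{j\in\mathbb Z}$ be a stationary renewal process with gaps uniform on $[8,9]$. To its points attach i.i.d. marks with four independent components:

- $Y_j$ has a smooth density $\pi$, supported in $[-4,4]^d$ and equal to a constant $\pi_0>0$ on $[-3,3]^d$;
- $V_j$ is uniform on $[-1,1]^d$;
- $\varepsilon_j$ is a uniform sign;
- $\xi_j\in\{-1,0,1\}$ has a law that depends on the hypothesis.

We call $j$ *rising* if $\varepsilon_{j-1}=-1$ and $\varepsilon_j=1$.

Write $e_1,\dots,e_d$ for the canonical basis and $\partial=\partial/\partial y_d$. Let $b(u,y,v)$ be real and smooth in $(u,y)$, with $b=0$ for $y\notin[-3,3]^d$ and $|\partial b|\le1/2$. For rising $j$, define $Y_j(u)$, $u\in\mathbb R$, by
$$Y_j(u)+\xi_j\,b(u,Y_j(u),V_j)\,e_d=Y_j.\tag{5.2}$$
For other $j$ put $Y_j(u)=Y_j$. The map $y\mapsto y+\xi_jb(u,y,V_j)e_d$ is a diffeomorphism that fixes every point outside $[-3,3]^d$. So for rising $j$, given $(V_j,\xi_j)$, the density of $Y_j(u)$ is
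$$\pi(y)+\pi_0\,\xi_j\,\partial b(u,y,V_j).\tag{5.3}$$

Take smooth $\chi,g:\mathbb R\to[0,1]$ such that $\chi=1$ on $[-5,5]$, $\chi=0$ outside $[-6,6]$, $g=0$ on $(-\infty,1]$ and $g=1$ on $[2,\infty)$. For $t\in[S_j,S_{j+1}]$ let $G_t=30\,\varepsilon_j\,g(t-S_j)\,g(S_{j+1}-t)$. Define
$$X_t=G_te_1+\sum_j\chi(t-S_j)\big(Y_j(t-S_j)+(t-S_j)V_j\big).\tag{5.4}$$

We call $[S_j-2,S_j+2]$ a *core*. On it, $X_{S_j+u}=Y_j(u)+uV_j+G_{S_j+u}e_1$. Outside the cores $|G_t|=30$, while the first coordinate of the sum is at most 20 in absolute value. Thus $X$ visits $B(1)$ only during cores.

**Mixing.** The process is strictly stationary, and $X_t$ depends only on the marked points in $[t-15,t+9]$. The renewal density is bounded below at large times, so the forward recurrence time of $(S_j)$ satisfies Doeblin's condition. Hence A2.1(i) holds with a constant that does not depend on $b$ or on the law of the marks.

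**The density.** Put
$$\beta_u(z)=\int_{[-1,1]^d}\partial b(u,z-uv,v)\,dv.$$
Condition on $(S,\varepsilon)$, choose $j$ with $|S_j|\le5$, and let $u=-S_j$. Then $X_0$ is the sum of $Y_j(u)+uV_j$ and an independent variable. By (5.3), $X_0$ has a density on all of $\mathbb R^d$, and
$$\|f\|_r\le C+C\,|E\xi_0|\,\sup_u\|\beta_u\|_r.\tag{5.5}$$

Suppose further that $b=0$ unless $v_1>0$ and $|y_1|\le v_1$. In a rising core, $uG_{S_j+u}\ge0$, and $G_{S_j+u}=0$ for $|u|\le1$. For $|u|>1$ and $v_1>0$, the point $y=-uv-G_{S_j+u}e_1$ thus has $|y_1|>v_1$ and is unaffected by $b$. Consequently
$$f(0)=c_1+c_2\,E\xi_0\int_{-1}^1\beta_u(0)\,du,\tag{5.6}$$
where $c_1$ and $c_2>0$ do not depend on $b$ or on the law of $\xi_0$.

**The perturbation.** Let $\eta:\mathbb R\to[0,1]$ be smooth and even, supported in $[-1,1]$ and equal to 1 on $[-1/2,1/2]$. Put $\varphi(z)=c_0z\eta(z)$, with $c_0>0$ a small constant. Let $2h\le w\le1$, and set
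$$\nu=h/w\quad\text{if }d=1,\qquad\nu=1/2\quad\text{if }d\ge2.$$

For $v_1\in[\nu,2\nu]$, the line $u\mapsto y+uv$ meets the hyperplane $\{z_1=0\}$ at time $u^*=-y_1/v_1$. Its other coordinates at that time are $p_i=y_i+u^*v_i$, $i\ge2$. Define
$$b^\circ(u,y,v)=\begin{cases}h\,\eta(u^*)\,\varphi\big((u-u^*)v/h\big)&\text{if }d=1,\\[4pt] h\,\eta(u^*)\,\eta\big((u-u^*)/w\big)\,\varphi(p_d/h)\displaystyle\prod_{1<i<d}\eta(p_i/h)&\text{if }d\ge2,\end{cases}$$
and $b^\circ=0$ for $v_1\notin[\nu,2\nu]$. This function vanishes unless $|u-u^*|\le w$ and $(y,v)$ belongs to
$$\Omega=\{v_1\in[\nu,2\nu],\ |u^*|\le1,\ |p_i|\le h\text{ for }i\ge2\}.$$
For every $u$ we have
$$\operatorname{Leb}(\Omega)\le C\nu^2h^{d-1},\qquad\operatorname{Leb}\big(\Omega\cap\{|u-u^*|\le w\}\big)\le C\nu^2h^{d-1}w.\tag{5.7}$$

**Lemma 5.3** *Let $0<A\le1$. Let $b=Ab^\circ$, or $b(u,\cdot)=A\sum_{i\in\mathbb Z}b^\circ(u-i\delta,\cdot)$ with $\delta>2w$. Assume that $Ah\le w^s$ and $A\nu|E\xi_0|\le h^r$. Then $X\in\mathcal P_b$ for $M\ge M_0$, and $f(0)=c_1+c_3A\nu E\xi_0$ with $c_3>0$.*

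*Proof.* The translates of $b^\circ$ have disjoint supports. A derivative of $b$ of order $i$ in $u$ and $k$ in $y$ is bounded by $C_{i,k}\,c_0Ah\,w^{-i}h^{-k}$. For $c_0$ small this gives $|\partial b|\le1/2$ and, when $d=1$, $|\partial_ub|\le |v|/4$.

We use the following elementary fact. If the derivatives of a function of orders $k=0,\dots,\lceil r\rceil$ are bounded by $a\lambda^{-k}$, with $\lambda\le1$, then its norm $\|\cdot\|_r$ is at most $Ca\lambda^{-r}$.

It gives $\|\beta_u\|_r\le CA\nu h^{-r}$, so A2.1(ii) follows from (5.5). At $y=-uv$ we have $u^*=u$ and $p_i=0$. Hence $\beta_u(0)=2^{d-1}c_0A\nu\,\eta(u)$, and (5.6) gives the value of $f(0)$.

Next, differentiate (5.2) implicitly in the variables $u/w$ and $(Y_j(u)-Y_j)/h$. The derivative of order $i\ge0$ of $Y_j(u)-Y_j$ is at most $C_iAhw^{-i}$. Thus $\|X\|_s\le C(1+Ahw^{-s})\le C$, and $\Lambda$ is bounded.

It remains to prove A2.1(iii) without the weight, and we may assume $\rho<1$. Condition on $(S,\varepsilon)$. Both $t$ and $t'$ must lie in cores. By (5.3), $P(X_t\in B(\rho))\le C\rho^d$, even given all the $V_j$. If the two cores differ, independence gives the bound $C\rho^{2d}$.

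Suppose that both times lie in core $j$, with $\tau=|t-t'|>0$, and that $X_t,X_{t'}\in B(\rho)$.

- If $j$ is not rising, or the first coordinate $V_{j,1}$ is outside $[\nu,2\nu]$, then $Y_j(\cdot)$ is constant. So $V_j$ lies in a fixed ball of radius $2\rho/\tau$.
- Otherwise, the first coordinate of $X$ increases at speed at least $V_{j,1}/2$ on the core, provided $g$ is chosen nondecreasing, as we may assume. For $d=1$ this uses $|Y_j'(u)|\le V_j/2$. Hence $|V_j|\le CV_{j,1}\le C\rho/\tau$.

These constraints on $V_j$ have probability at most $C(\rho/\tau)^d$. Together with the conditional bound $C\rho^d$, this proves A2.1(iii). ∎

### 5.4 Proof of Theorem 2.2

The hypotheses below do not depend on the observation times $t_i$. We may therefore bound the divergence with these times fixed.

Take $h=h_{n,T}$, $w=2h^{1/s}$ and $b=b^\circ$. Let $\xi_j=\pm1$, with mean $0$ under one hypothesis and mean $\theta=h^r/\nu$ under the other. Since $r\ge1$, we have $\theta\to0$ as $h\to0$. By Lemma 5.3, both processes belong to $\mathcal P_b$, and their values $f(0)$ differ by $c_3h^r$.

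Reveal $(S,\varepsilon,Y,V)$, whose law is the same under both hypotheses. Call $j$ *exposed* if, for some $i$, $|t_i-S_j|\le6$ and $b(t_i-S_j,Y_j,V_j)\ne0$. If $j$ is not exposed, (5.2) gives $Y_j(t_i-S_j)=Y_j$ at all relevant times, whatever $\xi_j$ is. The data are thus a function of the revealed variables and of the exposed $\xi_j$.

Each exposed sign contributes at most $\theta^2$ to the divergence. At most two $S_j$ are within distance 6 of a given $t_i$, and at most $CT$ are within distance 6 of $[0,T]$. By (5.7), the expected number of exposed indices is at most $C\nu^2h^{d-1}\min(nw,T)$. Therefore
$$\mathcal K\le Ch^{2r+d-1}\min(nh^{1/s},T)\le C,$$
and the risk is at least $ch^{2r}\ge c\,\psi(n,T)$.

**The bound $\ln T/T$ for $d=1$.** Take $b=0$, and now set $\theta=(T\ln T)^{-1/2}$ and $\nu=(2\theta)^{1/r}$. Let $\lambda=1$ on $[\nu,1/2]$, $\lambda=-(1-2\nu)$ on $(1/2,1]$, and $\lambda=0$ elsewhere, so that $\int\lambda=0$. Under the second hypothesis, for rising $j$, multiply the density of $(Y_j,V_j)$ by
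$$1+\theta\,\lambda(v)\,\eta(y/v)/v\ \in[1/2,3/2].$$
This is realized by attaching a second, independent pair to each $S_j$ and using it when $j$ is rising. Mixing and path smoothness are unchanged. Condition A2.1(iii) persists because the factor is bounded.

The arguments for (5.5) and (5.6) apply with $E\xi_0\,\beta_u(z)$ replaced by $\theta\int\lambda(v)\eta(z/v-u)\,dv/v$. This function has Hölder norm at most $C\theta\nu^{-r}\le C$. The change in $f(0)$ is a constant multiple of $\theta\int\lambda(v)\,dv/v$, which is at least $c\,\theta\ln T$.

The $\chi^2$ divergence for one pair is at most $C\theta^2\ln(1/\nu)$, so $\mathcal K\le CT\theta^2\ln T\le C$. The risk is therefore at least $c\,\theta^2(\ln T)^2=c\ln T/T$. ∎

### 5.5 Proof of Theorem 3.1

Put $h=n^{-1/(2r+d-1+\kappa)}$.

• **Upper bound.** If $s\le r+1$, use the ordinary kernel estimator with $\delta=1$. Its bias is $O(h^r)$. By A2.1(i) and (iii), its variance is at most
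$$\frac Cn\Big(h^{-d}+\sum_{i\ge1}\min\big(1,h^{-2d}\alpha(i)\big)\Big)\le \frac C{nh^d}.$$

If $s>r+1$, take $w=h^\kappa$ and $\delta=w/m$, and average $N(J)$ over $\lfloor(n-1)/m\rfloor$ consecutive cells of length $w$. Here $w^s\le h$. By Lemma 5.2 the variance is at most $C\Psi(h)/(nh^\kappa)$. The bias is $O(h^r)+Ee(J)$. For $d\ge2$, (5.1) gives $|Ee(J)|\le Cw^s/h=Ch^r$, which finishes this case.

For $d=1$ we need a finer bound. Since $s>2$, both $X'$ and $X''$ are bounded. The error $U=P_J-X$ vanishes at the ends of $J$ and satisfies $|U|\le Cw^s$ and $|U'|\le Cw^{s-1}$. A second order expansion gives
$$Ee(J)=\frac1w\,E\int_JK_h'(X_t)U_t\,dt+O(w^{2s}h^{-2}).$$
With $Q(v)=v/(v^2+h)$, we have
$$K_h'(X_t)=Q(X_t')\,\frac d{dt}K_h(X_t)+\frac{hK_h'(X_t)}{X_t'^2+h}.$$
We integrate the first term by parts, using $|Q(v)|\le(v^2+h)^{-1/2}$ and $|Q'(v)|\le(v^2+h)^{-1}$. This yields
$$|Ee(J)|\le\frac{Cw^{2s}}{h^2}+\frac Ch\,E\Big[\mathbf 1\{|X_0|\le h\}\Big(\frac{w^{s-1}}{(X_0'^2+h)^{1/2}}+\frac{w^s}{X_0'^2+h}\Big)\Big].$$

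For $v\ge\sqrt h$, the event $\{|X_0|\le h,\ |X_0'|\le v\}$ implies $|X_{h/v}|\le Ch$. By A2.1(iii) it has probability at most $Chv$. Summing over dyadic ranges of $|X_0'|$, we get
$$|Ee(J)|\le C\big(w^{2s}h^{-2}+w^{s-1}\ln(1/h)+w^sh^{-1/2}\big).$$
By the definition of $\kappa$, $w^{s-1}\le h^r$ and $w^s\le h^{r+1/2}$. As $r\ge1$, the right side is at most $Ch^r\ln(1/h)$, which proves the upper bound.

• **Lower bound for small steps.** From now on $w=2h^\kappa$. If $\delta\le2w$, the grid lies in $[0,T]$ with $T=2nw=4h^{-(2r+d-1)}$. Theorem 2.2 then gives a risk of at least $ch^{2r}$. We may thus assume $\delta>2w$.

• **Lower bound when $d\ge2$ or $s\le2r+1$.** Take the $\delta$-periodic $b$ of Lemma 5.3 with $A=h^r/\nu$, and compare $\xi_j\equiv0$ with $\xi_j\equiv1$. The condition $Ah\le w^s$ holds because $\kappa s\le r+1$ when $d\ge2$, and $\kappa(s-1)\le r$ when $d=1$. Both processes belong to $\mathcal P_b$, and their values $f(0)$ differ by $c_3h^r$.

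By periodicity, $Y_j(i\delta-S_j)=Y_j(-S_j)=:\tilde Y_j$ for every $i$. On the grid, the perturbed path is therefore exactly an unperturbed path with marks $\tilde Y_j$. Under both hypotheses the data are the same function of $(S,\varepsilon)$ and of the pairs $(\tilde Y_j,V_j)$ with $S_j\in[-6,n\delta+6]$.

These pairs are independent given $(S,\varepsilon)$. Bounding each divergence by the $\chi^2$ divergence and using (5.3), we obtain
$$\mathcal K\le C\,E\sum_{j:\,S_j\in[-6,n\delta+6]}\iint\big(\partial b(-S_j,y,v)\big)^2\,dy\,dv .$$
The integrand is at most $CA^2$. It vanishes unless $(y,v)\in\Omega$ and $S_j+u^*$ is within $w$ of $\delta\mathbb Z$. For fixed $(y,v)$, stationarity bounds the expected number of such $j$ by $Cw(n+1/\delta)\le C(nw+1)$. Thus
$$\mathcal K\le CA^2\operatorname{Leb}(\Omega)\,(nw+1).\tag{5.8}$$
By (5.7) this is at most $Ch^{2r+d-1}(nw+1)\le C$, and the risk is at least $ch^{2r}$.

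• **Lower bound when $d=1$ and $s>2r+1$.** Now $\kappa=(2r+1)/(2s)$, so $w\ge2\sqrt h$. We replace crossings by minima. In (5.4), let $G_t$ be a fixed smooth function of the distance $|u|$ from $t$ to the nearest $S_j$. We take it equal to $8u^2$ for $|u|\le2$, at least 32 beyond, and constant for $|u|\ge3$. We apply (5.2) to every $j$.

On a core we have $y+uv+8u^2=p+8(u-u^*)^2$, where now $u^*=-v/16$ and $p=y-v^2/32$. Compare $\xi_j\equiv0$ with $\xi_j\equiv1$ for
$$b(u,y,v)=Ah\,\varphi(p/h)\sum_{i\in\mathbb Z}\eta\Big(\frac{u-u^*-i\delta}w\Big),\qquad A=h^{r-1/2}.$$

Mixing is as before. So is the bound on $\|X\|_s$, since $Ah\le w^s$. For every $u$ and $z$, the set $\{v:|z-uv-v^2/32|\le h\}$ has measure $O(\sqrt h)$. Hence $\|\beta_u\|_r\le CA\sqrt h\,h^{-r}=C$, and (5.5) gives A2.1(ii).

For A2.1(iii), only two times in the same core need a new argument. Because $A\le w$ and $h\le w$, implicit differentiation shows that the derivatives of $Y_j(u)-Y_j$ and of $Y_j'(u)$ with respect to $(Y_j,V_j)$ are $O(c_0)$. The differential of
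$$(Y_j,V_j)\mapsto\Big(X_t,\frac{X_{t'}-X_t}{t'-t}\Big)$$
is therefore within $O(c_0)$ of the shear $(y,v)\mapsto(y+uv,v)$, where $|u|=|t-S_j|\le2$. For $c_0$ small, this map is injective on $\mathbb R\times[-1,1]$ with Jacobian at least $1/2$. This gives the required bound $C\rho^2/|t-t'|$.

The change in $f(0)$ is a constant multiple of $\int_{-2}^2\beta_u(-8u^2)\,du$. Only $|u-u^*|\le\sqrt{h/8}$ contributes, and there the sum over $i$ equals 1. So the change equals
$$cA\sqrt h\int_0^\infty\varphi'(z)z^{-1/2}\,dz=\frac c2\,h^r\int_0^\infty\varphi(z)z^{-3/2}\,dz,$$
and the last integral is positive. Finally, (5.8) holds with $\Omega=\{|p|\le h\}$, and gives $\mathcal K\le Ch^{2r}(nw+1)\le C$. ∎

### 5.6 Proof of Theorem 4.1

There are $O(L)$ values of $j$. The scheme thus has $O(n/L^3)$ points and lasts $O(T/L)$.

We use two published results.

- (Maurer and Pontil, 2009, Theorem 4.) For $k\ge2$ i.i.d. variables in $[0,1]$ with sample variance $\Sigma^2$, with probability at least $1-2p$ the sample mean is within $\Sigma\sqrt{2\ln(2/p)/k}+7\ln(2/p)/(3(k-1))$ of its expectation.
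- (Rio, 2000, Chapter 5.) Let $Z$ be a bounded real variable and $\mathcal A$ a $\sigma$-field. On an enlarged space there is a copy $Z^*$ of $Z$, independent of $\mathcal A$, such that $E|Z-Z^*|\le4\|Z\|_\infty\,\alpha(\mathcal A,\sigma(Z))$.

Fix $a=(h,j)$. The $n_j$ estimates are identically distributed and bounded by $CLh^{-d}$. Applying Rio's result recursively, we couple them with i.i.d. copies. Since $\alpha(L^2)$ decays faster than any power of $n$, all the differences are at most $n^{-2}$ outside an event of probability $O(n^{-3})$. Sample means and sample standard deviations then differ by $O(n^{-2})$.

Apply the first result to the copies with $p=n^{-3}$, and take a union bound over the $O(L^2)$ pairs. For $n$ large, with probability at least $1-n^{-2}$,
$$|F_a-EF_a|\le\omega_a\quad\text{for all }a.\tag{5.9}$$

Assume (5.9) and fix $a=(h,j)$. Proposition 2.1 gives $\Delta_a\le C(h^r+1/n)$. Whichever of $a$ and $\hat a$ has the larger bandwidth,
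$$|F_{\hat a}-F_a|\le\Delta_{\hat a}+\omega_{\hat a}+\Delta_a+\omega_a\le2(\Delta_a+\omega_a).$$
Hence $|F_{\hat a}-f(0)|\le C(h^r+1/n)+3\omega_a$. Once $L\ge M$, projecting onto $[0,L]$ does not increase the error. So for every $a$,
$$E\big(f^*(0)-f(0)\big)^2\le C\big(h^{2r}+E\omega_a^2+L^2n^{-2}\big).$$

Choose $h\in[h_{n,T},2h_{n,T}]$, and let $j$ be the least integer with $2^{-j}\le h^{1/s}$. Then $n_j\ge2$, because $T\ge L^5$ and $nh^{1/s}\ge n^{2/3}$. Moreover $n_j\ge cL^{-4}h^{-(2r+d-1)}$. By Proposition 2.1,
$$E\Sigma_a^2\le2\operatorname{Var}\hat f_{2^j,2^{-j},h}(0)\le CLh^{1-d}.$$
Therefore $E\omega_a^2\le C(L^7h^{2r}+L^{14}h^{4r-2})\le CL^{14}h^{2r}$, since $r\ge1$. ∎

### 5.7 Verification of Examples 2 and 3

Only A2.1(iii) needs proof. In Example 2, let $|I|=w\le1$ and split $X$ at frequency $1/w$.

For the low frequency part, the derivative of order $k=\lfloor s\rfloor+1$ has variance $O(w^{2s-2k})$. The supremum over $I$ of its Taylor remainder is therefore $O(w^s)$ in every $L^q$. The high frequency part has variance $O(w^{2s})$, and its derivative has variance $O(w^{2s-2})$. Its supremum over $I$ is thus also $O(w^s)$ in every $L^q$. Hence all moments of $\Lambda(I)$ are bounded uniformly in $I$.

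Let $\zeta$ be the standardized version of $(X_t,X_{t'})$, with $t\ne t'$. Write $X=\sum_i\zeta_iE[\zeta_iX]+X^\perp$, where $X^\perp$ is independent of $\zeta$. Since $\Lambda(I)$ is a seminorm of the path,
$$E\big[(1+\Lambda(I))^q\mid\zeta\big]\le C_q(1+|\zeta|)^q .$$

The covariance function $\Gamma$ of each coordinate comes from a nonzero spectral density, so $\Gamma(0)^2-\Gamma(u)^2\ge c(|u|\wedge1)^2$. The density of $(X_t,X_{t'})$ is therefore at most $C(|t-t'|\wedge1)^{-d}e^{-|\zeta|^2/2}$. Integrating over $B(\rho)^2$ bounds the left side of A2.1(iii) by $C\rho^{2d}(|t-t'|\wedge1)^{-d}$. Conditioning on $X_t$ alone gives the bound $C\rho^d$.

In Example 3, Taylor's formula and the chain rule give
$$\Lambda(I)\le C\Big(1+\sum_{k=1}^{r+1}\sup_I|Z^{(k)}|\Big)^{r+1}.$$
The sum is a seminorm of $Z$ with bounded moments, and $\Phi^{-1}(B(\rho))$ lies in a ball of radius $C\rho$. The same conditioning argument applies. ∎
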